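\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\vt}{{\tt t}}
\newcommand{\vb}{{\tt b}}
\newcommand{\vn}{{\tt n}}
\newcommand{\vf}{{\tt f}}
\newcommand{\kle}{\preceq_k}
\newcommand{\flip}{{\not\sim}}
\newcommand{\inst}{\mathit{inst}}
\newcommand{\Dry}{\mathit{Dry}}
\newcommand{\Cold}{\mathit{Cold}}
\newcommand{\Frost}{\mathit{Frost}}
\newcommand{\Water}{\mathit{Water}}
\newcommand{\Pump}{\mathit{Pump}}

\title{A Short Proof of the Minimal Model Theorem\\ for Four-Valued Deductive Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laurent and Spyratos defined a semantics for deductive databases over Belnap's four-valued logic. The head of a rule is a positive or negative literal, and its body is a quantifier-free formula built with $\neg$, $\vee$, $\wedge$, $\oplus$ and $\otimes$. Their main result is that the immediate consequence operator is monotonic and continuous for the knowledge ordering, and that iterating it from the stored facts yields a model that is minimal under set inclusion. We give a short, self-contained proof, with no finiteness assumption on the database. It rests on one observation: although a model need not be a fixed point of the operator, a model contained in a fixed point always is. We also give a short proof of their functional completeness result.
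\end{abstract}

\section{Introduction}

This paper is about the deductive databases of Laurent and Spyratos \cite{LS21}, in which a fact can be true ($\vt$), false ($\vf$), inconsistent ($\vb$) or unknown ($\vn$). Our aim is to prove, as directly as possible, that their fixed point semantics is well defined and is a minimal model. A small example shows how the setting differs from that of Datalog.

\medskip\noindent{\bf Running Example.}
A garden plot $a$ is reported to be dry and cold, so the database stores
$E=\{\langle \Dry(a),\vt\rangle,\langle \Cold(a),\vt\rangle\}$. Its irrigation is governed by four rules:
\[
\begin{array}{ll}
\rho_1:\ \Water(x)\leftarrow \Dry(x) \qquad & \rho_3:\ \neg\Water(x)\leftarrow \Frost(x)\\
\rho_2:\ \Frost(x)\leftarrow \Cold(x) & \rho_4:\ \Pump(x)\leftarrow \Water(x).
\end{array}
\]
A rule whose body has value $\vt$ or $\vb$ passes that value to its head, and conflicting values merge into $\vb$. Starting from $\Sigma^0=E$, the derived facts evolve as follows, and nothing changes after $\Sigma^3$.
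\[
\begin{array}{c|ccc}
 & \Frost(a) & \Water(a) & \Pump(a)\\ \hline
\Sigma^1 & \vt & \vt & \vn\\
\Sigma^2 & \vt & \vb & \vt\\
\Sigma^3 & \vt & \vb & \vb
\end{array}
\]
Two features of Datalog are lost. First, the stages do not grow under inclusion, since the pair $\langle\Pump(a),\vt\rangle$ appears and is then replaced. Second, a model need not be a fixed point. Indeed, a model only has to give value $\vt$ or $\vb$ to the head of each rule whose body has one of these values, and $\Sigma^2$ already does so.\hfill$\Box$

\medskip
The second feature blocks the usual proof of minimality, which compares the least fixed point with an arbitrary model. The proof in \cite{LS21} instead traces deleted pairs back through the stages, where it meets the first feature. We observe that minimality only concerns models \emph{contained} in the semantics, and that these models are fixed points. Our contributions are the following.
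\begin{enumerate}
\item We prove the main result of \cite{LS21}, namely Lemma~1 and Proposition~2 of that paper, as Theorem~\ref{thm:main} below. Minimality comes down to one chain of inequalities and involves no stages. Continuity, for which \cite{LS21} refers to \cite{Fit91}, is proved in two sentences.
\item Independently, we reprove the functional completeness result of \cite{LS21}, using three of its connectors and no case analysis (Proposition~\ref{prop:fc}).
\end{enumerate}

Section~\ref{sec:logic} recalls the logic and treats functional completeness. Section~\ref{sec:db} defines databases and proves the theorem. Section~\ref{sec:related} compares the proof with earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Background: Belnap's Logic}\label{sec:logic}

\subsection{Truth Values and Connectors}

Following Dunn and Belnap \cite{Dunn,Belnap}, we view a truth value as a pair of bits $x=(x^+,x^-)$, recording evidence for and evidence against:
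\[
\vn=(0,0),\qquad \vt=(1,0),\qquad \vf=(0,1),\qquad \vb=(1,1).
\]
The \emph{knowledge ordering} $\kle$ is the coordinatewise ordering. The connectors are given by $\neg x=(x^-,x^+)$ and
\[
\begin{array}{ll}
x\vee y=(\max(x^+,y^+),\min(x^-,y^-)),\quad & x\oplus y=(\max(x^+,y^+),\max(x^-,y^-)),\\[2pt]
x\wedge y=(\min(x^+,y^+),\max(x^-,y^-)), & x\otimes y=(\min(x^+,y^+),\min(x^-,y^-)).
\end{array}
\]
All five are visibly monotonic for $\kle$. Moreover, $\oplus$ is the join for $\kle$, and $\neg$ is an involution fixing $\vn$.

The \emph{designated} values are $\vt$ and $\vb$, that is, those with $x^+=1$. Any value above a designated one is designated. The implication $x\to y$, called FDE implication in \cite{LS21}, has value $y$ if $x$ is designated and $\vt$ otherwise. So $x\to y$ is designated unless $x$ is designated and $y$ is not.

\subsection{Functional Completeness}

This subsection is not needed for Theorem~\ref{thm:main}. It involves one more connector, $\flip x=(x^+,1-x^-)$, which \cite{LS21} takes from \cite{Tsoukias}.

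\begin{proposition}\label{prop:fc}
For $k\geq1$, every function $W:\{\vt,\vb,\vn,\vf\}^k\to\{\vt,\vb,\vn,\vf\}$ is expressed by a formula in variables $P_1,\dots,P_k$ that uses only $\neg$, $\wedge$ and $\flip$.
\end{proposition}

\begin{proof}
Look at first bits only. Those of $P_i$ and $\neg P_i$, for $1\le i\le k$, are the $2k$ input bits. On first bits, $\wedge$ acts as Boolean conjunction and $\neg\flip\neg$ as Boolean negation. These two operations generate all Boolean functions, so there are formulas $A$ and $C$ with $A^+=W^+$ and $C^+=W^-$. Now $A\vee\flip A=(A^+,0)$ and $\neg(C\wedge\flip C)=(1,C^+)$. Hence
\[
W=(A\vee\flip A)\wedge\neg(C\wedge\flip C),
\]
and $\vee$ is eliminated by $x\vee y=\neg(\neg x\wedge\neg y)$.
\end{proof}

In particular, $\to$ is expressible. The expression found in \cite{LS21} is $x\to y=\circ x\vee y$ with $\circ x=(1-x^+,x^+)$. It holds because $\circ x$ is $\vf$ when $x$ is designated and $\vt$ otherwise.

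\section{Four-Valued Databases}\label{sec:db}

All definitions in this section are those of \cite{LS21}, in lighter notation.

\subsection{Syntax and Valuations}

Fix a set of constants, possibly infinite, and a set of predicates. A \emph{fact} is a ground atom, and a \emph{literal} is an atom or a negated atom. A \emph{v-set} $S$ assigns a truth value $S(\varphi)$ to each fact $\varphi$. We identify $S$ with the set of pairs $\langle\varphi,S(\varphi)\rangle$ such that $S(\varphi)\neq\vn$, and we say that $S$ \emph{stores} these facts. The connectors extend $S$ to ground formulas. Such a formula $B$ is \emph{valid in} $S$ if $S(B)$ is designated.

Ordered pointwise by $\kle$, the v-sets form a complete lattice, whose joins we denote by $\bigoplus$. Inclusion is a stronger relation than $\kle$: if $M\subseteq S$, then $M\kle S$, and $M(h)=S(h)$ for every ground literal $h$ with $M(h)\neq\vn$.

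\begin{definition}
A \emph{database} is a pair $\Delta=(E,R)$ consisting of a v-set $E$, the \emph{extension}, and a set $R$ of \emph{rules} $h\leftarrow B$. The \emph{head} $h$ is a literal whose variables occur in $B$. The \emph{body} $B$ is built from atoms with $\neg$, $\vee$, $\wedge$, $\oplus$ and $\otimes$. We write $\inst(E,R)$ for the set of ground instances of rules of $R$ whose head does not involve a fact stored in $E$.
\end{definition}

Recall that a nonempty family is \emph{directed} if any two of its members have an upper bound in the family. Chains are examples.

\begin{lemma}\label{lem:body}
Let $B$ be a ground formula built with $\neg$, $\vee$, $\wedge$, $\oplus$ and $\otimes$.
\begin{enumerate}
\item[(a)] If $S\kle T$, then $S(B)\kle T(B)$. In particular, if $B$ is valid in $S$, it is valid in $T$.
\item[(b)] If $S$ is the join of a directed family $\mathcal D$ of v-sets, then $S(B)=T(B)$ for some $T\in\mathcal D$.
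\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because the connectors are monotonic. For (b), the values that the members of $\mathcal D$ give to a fact $\varphi$ form a finite directed set, so some member attains their join $S(\varphi)$. Choose such a member for each of the finitely many facts in $B$, and take $T\in\mathcal D$ above all of them. Then $T$ and $S$ agree on these facts, hence on $B$.
\end{proof}

\subsection{Semantics}

Fix a database $\Delta=(E,R)$.

\begin{definition}\label{def:model}
A v-set $M$ is a \emph{model} of $\Delta$ if $E\subseteq M$ and $B\to h$ is valid in $M$ for every $h\leftarrow B$ in $\inst(E,R)$. The latter condition means that $h$ is valid in $M$ whenever $B$ is.
\end{definition}

\begin{definition}\label{def:op}
Given a v-set $S$ and a fact $\varphi$, the \emph{contributions to $\varphi$ in $S$} are:
\begin{itemize}
\item the value $S(\varphi)$;
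\item the value $S(B)$, for each $\varphi\leftarrow B$ in $\inst(E,R)$ with $B$ valid in $S$;
\item the value $\neg S(B)$, for each $\neg\varphi\leftarrow B$ in $\inst(E,R)$ with $B$ valid in $S$.
\end{itemize}
The \emph{immediate consequence operator} $\Sigma_\Delta$ maps $S$ to the v-set that gives each fact the join of the contributions to it in $S$.
\end{definition}

This is Definition~4 of \cite{LS21}, whose intermediate set $\Gamma^E_\Delta(S)$ lists the contributions other than~$\vn$.\footnote{The worked example of \cite{LS21} also lets some rules with a false body fire. We follow the formal definition, to which the results of that paper refer.}

Because of the first contribution, we always have $S\kle\Sigma_\Delta(S)$, with equality exactly when every contribution to every fact $\varphi$ lies below $S(\varphi)$. As $\neg$ is a monotonic involution, $\neg S(B)\kle S(\varphi)$ is equivalent to $S(B)\kle S(\neg\varphi)$. Therefore $S$ is a fixed point of $\Sigma_\Delta$ if and only if
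\begin{equation}\label{eq:fix}
S(B)\kle S(h)\quad\text{for every $h\leftarrow B$ in $\inst(E,R)$ with $B$ valid in $S$.}\tag{$*$}
\end{equation}
The next lemma is the heart of the proof.

\begin{lemma}\label{lem:key}
A model $M$ of $\Delta$ that is contained in a fixed point $F$ of $\Sigma_\Delta$ is itself a fixed point.
\end{lemma}

\begin{proof}
Let $h\leftarrow B$ be in $\inst(E,R)$, with $B$ valid in $M$. Since $M$ is a model, $M(h)\neq\vn$, and so $M(h)=F(h)$. By Lemma~\ref{lem:body}(a), $M(B)\kle F(B)$ and $B$ is valid in $F$. Using \eqref{eq:fix} for $F$, we get
\[
M(B)\kle F(B)\kle F(h)=M(h).
\]
Thus $M$ satisfies \eqref{eq:fix}.
\end{proof}

Put $\Sigma^0=E$ and $\Sigma^{i+1}=\Sigma_\Delta(\Sigma^i)$. This sequence increases for $\kle$. Its join $\Sigma^*_\Delta=\bigoplus_{i\ge0}\Sigma^i$ is the \emph{semantics} of $\Delta$.

\begin{theorem}[Laurent and Spyratos]\label{thm:main}
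For every database $\Delta=(E,R)$:
\begin{enumerate}
\item $\Sigma_\Delta$ is monotonic for $\kle$, and it is continuous, that is, it preserves joins of directed families;
\item $\Sigma^*_\Delta$ is the least fixed point of $\Sigma_\Delta$ above $E$, with respect to $\kle$;
\item $\Sigma^*_\Delta$ is a model of $\Delta$, and none of its proper subsets is a model of $\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. If $S\kle T$, then by Lemma~\ref{lem:body}(a) each contribution to a fact in $S$ lies below a contribution to that fact in $T$. Hence $\Sigma_\Delta(S)\kle\Sigma_\Delta(T)$. If $S$ is the join of a directed family $\mathcal D$, then by Lemma~\ref{lem:body}(b) each contribution to a fact in $S$ is already a contribution to that fact in some $T\in\mathcal D$. Hence $\Sigma_\Delta(S)\kle\bigoplus_{T\in\mathcal D}\Sigma_\Delta(T)$, and monotonicity gives the reverse inequality.

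2. By continuity, $\Sigma_\Delta(\Sigma^*_\Delta)=\bigoplus_i\Sigma^{i+1}=\Sigma^*_\Delta$. If $F$ is a fixed point with $E\kle F$, then monotonicity and induction give $\Sigma^i\kle F$ for all $i$, so $\Sigma^*_\Delta\kle F$.

3. A fact stored in $E$ occurs in no head of $\inst(E,R)$, so its value never changes, and $E\subseteq\Sigma^*_\Delta$. By \eqref{eq:fix}, if a rule of $\inst(E,R)$ has a body valid in $\Sigma^*_\Delta$, then its head has a value at least as large, and is valid too. So $\Sigma^*_\Delta$ is a model. Finally, a model $M\subseteq\Sigma^*_\Delta$ contains $E$ and is a fixed point by Lemma~\ref{lem:key}. Item~2 gives $\Sigma^*_\Delta\kle M\kle\Sigma^*_\Delta$, so $M=\Sigma^*_\Delta$.
\end{proof}

The words ``above $E$'' in item~2 are left implicit in \cite{LS21}. They are needed because the empty v-set gives every body the value $\vn$ and is therefore always a fixed point.

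\begin{example}
In the running example, $\Sigma^*_\Delta=\Sigma^3$. The model $\Sigma^2$ violates \eqref{eq:fix} at $\rho_4$, whose body has value $\vb$ and whose head has value $\vt$. So the containment hypothesis of Lemma~\ref{lem:key} cannot be dropped, nor weakened to $M\kle F$. Every model stores all five facts about $a$, so $\Sigma^2$ is also minimal under inclusion. Thus, as noted in \cite{LS21}, the semantics need not be the only minimal model, nor a minimal model for $\kle$.\hfill$\Box$
\end{example}

Condition \eqref{eq:fix} also shows what must be added to make the semantics a \emph{least} model. Let $\bar h$ denote the literal complementary to $h$.

\begin{corollary}\label{cor:least}
Let $R'$ consist of $R$ together with the rule $\bar h\leftarrow B\wedge\neg B$ for each $h\leftarrow B$ in $R$. Then $\Sigma^*_\Delta$ is the least model of $(E,R')$ with respect to $\kle$.
\end{corollary}

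\begin{proof}
For $B$ valid in $S$, the inequality $S(B)\kle S(h)$ says that $h$ is valid and that, if $S(B)=\vb$, so is $\bar h$. Moreover, $S(B)=\vb$ exactly when $B\wedge\neg B$ is valid in $S$. By \eqref{eq:fix}, the models of $(E,R')$ are therefore the fixed points of $\Sigma_\Delta$ that contain $E$. By Theorem~\ref{thm:main}, $\Sigma^*_\Delta$ is the least of them.
\end{proof}

\section{Related Work}\label{sec:related}

\noindent{\bf The Original Proof.}
In \cite{LS21}, monotonicity is obtained essentially as above. The proof of continuity is omitted in favour of a reference to Theorem~16 of Fitting \cite{Fit91}, which concerns a different operator. Minimality is proved by contradiction. A set $\sigma$ of pairs is deleted from $\Sigma^*_\Delta$, the first stage $\Sigma^k$ meeting $\sigma$ is selected, and the inclusion $\Sigma^{k-1}\subseteq\Sigma^*_\Delta\setminus\sigma$ is used. This inclusion does not follow from the choice of $k$. In our running example, $\sigma=\{\langle\Pump(a),\vb\rangle\}$ gives $k=3$, yet $\Sigma^2$ contains $\langle\Pump(a),\vt\rangle$. The argument can be repaired by selecting the first stage at which a deleted fact receives any value, and by working with $\kle$. Lemma~\ref{lem:key} removes the need for this bookkeeping.

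In a later journal article \cite{LS23}, the same authors describe their semantics as the unique minimal model, for the knowledge ordering, of formulas associated with the database. Corollary~\ref{cor:least} is a statement of that kind, and we claim no priority for it. Only a summary of \cite{LS23} was available to us, so our comparison of proofs is with \cite{LS21}.

\smallskip\noindent{\bf Logic Programming.}
The arguments for items 1 and 2 of Theorem~\ref{thm:main} are the classical ones: continuity comes from the finiteness of rule bodies, and the least fixed point from Kleene's iteration. This approach goes back to van Emden and Kowalski \cite{vEK}. It was carried to lattices of truth values by Blair and Subrahmanian \cite{BS89}, Fitting \cite{Fit91}, and Kifer and Subrahmanian \cite{KS92}, among others. The condition that \eqref{eq:fix} places on the values of a body and a head is the one by which Ma{\l}uszy\'nski and Sza{\l}as \cite{MS10} interpret rules in the language 4QL, although their conjunction and disjunction differ from Belnap's. What we add is Lemma~\ref{lem:key}, which links this condition to the weaker notion of model in Definition~\ref{def:model}.

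\smallskip\noindent{\bf Expressive Power.}
Complete sets of connectors for Belnap's logic were given by Ruet \cite{Ruet} and by Arieli and Avron \cite{AA98}; see P\v{r}enosil \cite{Prenosil} for a systematic study of definability. Ruet adds a ``quarter turn'' of the four values to the usual connectors. Since $\neg\flip$ is such a cyclic permutation, the statement of Proposition~\ref{prop:fc} should be regarded as known. The direct proof in \cite{LS21} builds indicator formulas for the four values and checks four cases, which the two-bit notation makes unnecessary.

\section{Conclusion}\label{sec:conclusion}

The semantics of Laurent and Spyratos is a minimal model because any model inside it inherits its values on the heads of the rules that fire, and is therefore a fixed point. The proof of Theorem~\ref{thm:main} uses little about the logic. The values form a finite lattice, the connectors in bodies are monotonic, negation is a monotonic involution, and the designated values form an upward closed set that excludes the least value. The theorem thus holds for any logic with these properties, when the least value plays the role of $\vn$ and a model is required to make the head of a rule valid whenever its body is. Rules that test for inconsistency, proposed as future work in \cite{LS21}, use a non-monotonic connector and are not covered.

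\end{document}
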